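# Learn, Audit, Commit: Optimal Regret Rates for Strategic Click-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategic click-bandit, each of $K$ arms picks its own click-rate in order to collect clicks, while the learner wants click-rates that reflect the unknown post-click rewards. Kleine Buening, Saha, Dimitrakakis and Xu (2023) state a regret bound of $O(\sqrt{KT\log T}+\sum_i\log T/\Delta_i)$ in every Nash equilibrium. Under the same assumptions, we reduce the first term to $\sqrt T$ and the worst-case regret to $O(\sqrt{KT})$. Every arm, however suboptimal, then plays within $O(1/\sqrt T)$ of the desired click-rate. For smooth utilities the first term drops to $\sqrt{T/\log T}$, and we prove a matching lower bound for every mechanism, every equilibrium and every non-degenerate instance. Our guarantees need only two rounds of deleting strictly dominated strategies, by arms that know only their own rewards. We also show that low regret cannot be implemented in dominant strategies.

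## 1 Introduction

A recommendation platform decides which item a user sees, but the vendor writes the headline and picks the thumbnail. A vendor who profits from clicks has every reason to oversell. The platform can respond by withholding exposure, yet it must first learn from noisy feedback how good the item is and how strongly it is being oversold.

Kleine Buening et al. (2023) model this as the *strategic click-bandit*. Their mechanism, UCB-S, eliminates arms whose click-rates are detectably different from the desired ones. Their analysis charges $\sqrt{KT\log T}$ for incentives, on top of the usual cost of learning. It also lets an arm exaggerate in proportion to its optimality gap $\Delta_i$, because rarely displayed arms are poorly monitored.

We show that both effects can be reduced. An arm need not be observed for long to be disciplined. It is enough that most of its *expected* clicks come from an event, possibly a rare one, in which it is observed for long. Our contributions are:

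1. We show that UCB-S has equilibria with linear regret when the desired click-rates are below $1/K$, so its stated guarantee needs a further hypothesis. We also answer negatively the question of Kleine Buening et al. on dominant strategies (Section 4).
2. We turn any bandit algorithm into a mechanism, LAC, under which all arms are $O(1/\sqrt T)$-close to the desired strategy (Theorem 5.1).
3. We bound the regret of LAC by a constant times that of the bandit algorithm, plus a term that does not depend on $K$ (Theorem 5.2).
4. We prove matching lower bounds (Theorems 5.4 and 5.5).

| | UCB-S, as stated | LAC | Lower bound |
|---|---|---|---|
| Distance to desired click-rate | $\max\{\Delta_i,\sqrt{K\log T/T}\}$ | $1/\sqrt T$ | |
| Worst-case regret | $\sqrt{KT\log T}$ | $\sqrt{KT}$ | $\sqrt{KT}$ (robust regret) |
| Term added to $\sum_i\log T/\Delta_i$ | $\sqrt{KT\log T}$ | $\sqrt T$ | $\sqrt T$ (robust regret) |
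| The same, for smooth utility | $\sqrt{KT\log T}$ | $\sqrt{T/\log T}$ | $\sqrt{T/\log T}$ (every equilibrium) |

Robust regret, defined in Section 3.3, is at least the regret of the worst equilibrium. All our upper bounds hold for it.

## 2 Related Work

Bandits with strategic arms go back to Braverman et al. (2019), whose arms withhold rewards. Esmaeili et al. (2025) study arms that exert costly effort. Kleine Buening et al. (2024) and Li and Zhong (2026) use elimination against arms that misreport features. These models differ from the click-bandit, for which we know of no bounds better than those of Kleine Buening et al. (2023). Their observation that UCB-S repeats an arm until it is clicked is the starting point of our learning stage.

Other ingredients come from economics. Reviewing an agent over a long block is due to Radner (1985), and punishing on unlikely tail events to Mirrlees (1999). Sugaya and Wolitzky (2025) use tail bounds on likelihood scores to lower bound the inefficiency of such schemes in repeated games. Theorem 5.4 rests on the same idea. A $\sqrt{T/\log T}$ lower bound also appears in Dai et al. (2025), for repeated allocation with reported values and very few audits.

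Our solution concept follows Abreu and Matsushima (1992) and Bergemann and Morris (2009). Letting one agent absorb what the others forfeit is a classical device (Green and Laffont, 1979). Proposition 4.2(i) adapts the mixed-derivative test for budget balance (Laffont and Maskin, 1980). Recommending an arm drawn from a bandit algorithm's past plays is analyzed by Bubeck et al. (2011).

## 3 The Click-Bandit Model

There are $K\ge2$ arms and $T$ rounds. An instance $\nu=(\nu_1,\dots,\nu_K)$ consists of reward distributions on $[0,1]$ with means $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$.

> **Model 1.**
> 1. The learner publicly commits to a mechanism $M$.
> 2. Each arm $i$ chooses a click-rate $s_i\in[0,1]$, hidden from $M$.
> 3. In each round $t$, $M$ displays exactly one arm $i_t$, which is clicked with probability $s_{i_t}$. After a click, $M$ observes an independent reward from $\nu_{i_t}$.

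### 3.1 Learner's Utility

Displaying arm $i$ is worth $u(s_i,\mu_i)$ to the learner, for a known function $u$. We keep the assumptions of Kleine Buening et al. (2023).

- **(A1)** $u$ is $L$-Lipschitz in the $\ell_1$-norm.
- **(A2)** $u^*(\mu)=\max_s u(s,\mu)$ is nondecreasing.
- **(A3)** The maximizer $s^*(\mu)$ is unique, $H$-Lipschitz, and at least some $a>0$.

Where explicitly stated, we also assume that $u$ is *smooth* at its maximum.

- **(A4)** $u^*(\mu)-u(s,\mu)\le G\,(s-s^*(\mu))^2$ for all $s,\mu$.

Their running example $u(s,\mu)=s\mu-\lambda(s-\mu)^2$ satisfies all four assumptions for means in $[a,2\lambda/(2\lambda+1)]$. It extends to other means by projecting $\mu$ onto this interval.

### 3.2 Arms' Utility, Equilibria and Dominance

Let $N_i(\mathbf s)$ be the expected number of displays of arm $i$. Its utility is its expected number of clicks, $v_i(\mathbf s)=s_iN_i(\mathbf s)$.

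Drawing $T$ click outcomes per arm in advance shows that $N_i$ is a polynomial in $\mathbf s$, for every mechanism. Games with compact strategy intervals and continuous utilities have a mixed Nash equilibrium (Glicksberg, 1952), so equilibria always exist.

We will ask much less of the arms than equilibrium play. Set $S_i^0(\nu_i)=[0,1]$. For $k\ge1$, let $S_i^k(\nu_i)$ contain $s$ unless some $s'$ satisfies
$$v_i(s',s_{-i})>v_i(s,s_{-i})\quad\text{for all }\nu_{-i}\text{ and all }s_{-i}\in\prod_{j\ne i}S_j^{k-1}(\nu_j).$$
A profile *survives $k$ rounds* if $s_i\in S_i^k(\nu_i)$ for all $i$. An arm can carry out this reasoning knowing only its own distribution.

**Lemma 3.1.** *Let $\sigma$ be an equilibrium for $\nu$. Then $\operatorname{supp}\sigma_j\subseteq S_j^k(\nu_j)$ for all $j,k$. If $\nu_i$ is replaced by any $\nu_i'$, every best response to $\sigma_{-i}$ lies in $S_i^k(\nu_i')$ for all $k$.*

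*Proof.* Use induction on $k$. If the supports survive $k-1$ rounds, a click-rate deleted in round $k$ is strictly worse than some $s'$ on all of $\operatorname{supp}\sigma_{-i}$. It is therefore not a best response. By continuity, every point of an equilibrium support is a best response. ∎

### 3.3 Strategic Regret

The regret of a profile is
$$R_T(M,\mathbf s)=\sum_iN_i(\mathbf s)\big(u^*(\mu^*)-u(s_i,\mu_i)\big).$$
The *weak* and *strong* regrets $R_T^-(M)$ and $R_T^+(M)$ are its expectations under the best and the worst equilibrium. The *robust regret* $R_T^{\rm rob}(M)$ is its supremum over profiles that survive two rounds. By Lemma 3.1,
$$R_T^-(M)\le R_T^+(M)\le R_T^{\rm rob}(M).$$

## 4 Limitations of Screening and of Dominant Strategies

The learner must display some arm in every round, so exposure taken from one arm is handed to another. This has two consequences.

The first concerns UCB-S. It keeps confidence intervals for $s_i$ and $\mu_i$, with radii $\sqrt{2\log T/\#\text{displays}}$ and $\sqrt{2\log T/\#\text{clicks}}$. It eliminates an arm when the first interval misses the image of the second under $s^*$. It displays only remaining arms while there are any, and uniformly random arms afterwards.

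**Proposition 4.1.** *Fix an instance with $s^*(\mu_i)<1/K$ for all $i$. Then $R_T^+(\text{UCB-S})=\Omega(T)$.*

*Proof sketch.* If all arms oversell and are eliminated, each can collect about $T/K$ clicks. An honest arm collects at most $s^*(\mu_i)T$. ∎

Thus Theorems 5.2 and 5.3 of Kleine Buening et al. (2023) do not hold under (A1)–(A3) alone. Our results cover these instances too.

The second consequence applies to all mechanisms. Take distributions $\nu^+,\nu^-$ whose means satisfy
$$\beta=u^*(\mu^+)-u(1,\mu^+)>0,\qquad\eta=u^*(\mu^+)-u^*(\mu^-)>0.$$

**Proposition 4.2.** *Let $M$ be any mechanism.*

*(i) On every instance, some arm has no click-rate below $1$ that is optimal against all $s_{-i}$.*

*(ii) Suppose each arm, for each $\nu_i$, plays a dominant strategy, that is, a click-rate optimal against all $\nu_{-i}$ and $s_{-i}$. Then the regret is at least $\min\{\beta,\eta\}T$ on some instance.*

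*(iii) If $s^*(\mu^+)<1/K$, then on some instance a profile surviving one round has regret $\Omega(T)$.*

*Proof sketch.* The first-order conditions for dominance contradict $\sum_iN_i=T$. For (iii), some arm can secure $T/K$ clicks when all others play $1$. ∎

Two rounds of deletion are therefore the fewest that can work in general.

## 5 Optimal Incentive-Aware Learning: LAC

LAC takes a classical bandit algorithm $\mathcal B$ and a *severity* $\theta\in[1,\frac12\sqrt{\log T}]$. Its parameters are
$$n=\Big\lfloor\frac{aT}{16}\Big\rfloor,\quad m=\Big\lceil\frac{an}2\Big\rceil,\quad\tau=\sqrt{\frac1n+\frac{H^2}m},\quad b=\frac\theta\tau,\quad\varepsilon=\frac{128}{a^2b}.$$

To **audit** an arm, display it for $n$ rounds. If it receives fewer than $m$ clicks, it fails. Otherwise let $\hat s$ be its click frequency in these rounds, and $\hat\mu$ the mean of its first $m$ rewards in these rounds. The arm then fails with probability $\min\{1,Y\}$, where
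$$Y=\frac{e^{-\theta^2/8}}b\cosh\big(b\,(\hat s-s^*(\hat\mu))\big).$$

> **Mechanism 1: Learn, Audit, Commit (LAC).**
> 1. Run $\mathcal B$ with horizon $n$. Display each arm it requests until that arm is clicked, and give $\mathcal B$ the reward. Stop after $n$ rounds in total.
> 2. Draw a nominee $W$. With probability $1-2\varepsilon$, it is the arm displayed in a uniformly random round of Step 1. With probability $\varepsilon$, it is a uniformly random arm. With probability $\varepsilon$, it is arm 1.
> 3. Audit $W$. If it passes, display it in all remaining rounds.
> 4. Otherwise, if $W\ne2$, audit arm 2. If it passes, display it in all remaining rounds.
> 5. If no audit was passed, display arm 1 in all remaining rounds.

Arms 1 and 2 are arbitrary. Their roles are asymmetric in order to exclude the equilibrium of Proposition 4.1. Only arm 1 can be displayed after failing, and only if arm 2 fails as well.

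If $aT\ge16$, then $n\ge aT/32$, and hence
$$n^{-1/2}\le\tau\le\frac{8(1+H)}{a\sqrt T}.\tag{1}$$
Also $\theta^2e^{2\theta+\theta^2/2}\le T^{1/8+o(1)}$. So there is a threshold $T_0(a,H)$, independent of $K$ and $\nu$, beyond which $aT\ge16$, $\log T\ge4$, and every admissible $\theta$ satisfies
$$512\,a^{-2}\theta^2e^{2\theta+\theta^2/2}\le b\le\min\{n,e^{an/8}\}.\tag{2}$$
In particular $\varepsilon\le1/4$. We assume $T\ge T_0$ whenever we analyze LAC. For smaller $T$, the $O(\cdot)$ bounds below hold trivially for any mechanism.

### 5.1 Characterizing the Arms' Strategies under LAC

**Theorem 5.1.** *Assume (A1)–(A3), and let $\mathcal B$ be arbitrary. Every profile surviving two rounds, and hence every profile in the support of an equilibrium, satisfies*
$$|s_i-s^*(\mu_i)|\le\delta_T:=\frac{72(1+H)}{a^{3/2}}\cdot\frac{\theta}{\sqrt T}\qquad\text{for all }i.$$
*Moreover, each arm fails an audit with probability at most $32/(ab)$.*

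*Proof sketch.* Ignoring audits, raising a click-rate by some factor raises utility by at most that factor, and lowering it never helps. Failing the audit costs an arm at least a fraction $1-a/2$ of its expected displays. Both statements are multiplicative, so the arm's chance of being nominated cancels, and with it all dependence on $K$ and $\Delta_i$. The second statement holds at once for the arms $i\ne1$. It holds for arm 1 once arm 2 is known to pass almost always. ∎

### 5.2 Upper Bound on the Regret of LAC

Let $\mathrm{Reg}_n(\mathcal B)$ be the expected regret of $\mathcal B$ over $n$ pulls in the classical bandit $\nu$.

**Theorem 5.2.** *Under (A1)–(A3),*
$$R_T^+(\mathrm{LAC})\le R_T^{\rm rob}(\mathrm{LAC})\le\frac{64L}{a^2}\mathrm{Reg}_n(\mathcal B)+\frac{2304L(1+H)}{a^3}\cdot\frac{\sqrt T}\theta+LT\delta_T.$$
*If (A4) also holds, the last term may be replaced by $GT\delta_T^2$.*

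*Proof sketch.* The three terms pay for learning, for failed audits and the lottery in Step 2, and for the remaining exaggeration. ∎

A larger $\theta$ tolerates more exaggeration but makes failures rarer. Smooth utilities benefit from this trade, since small exaggerations cost them very little.

**Corollary 5.3.** *With constants depending only on $a,L,H$, and on $G$ in (iii), the strong and robust regrets of LAC are at most:*

*(i) $O(\sqrt{KT})$, for $\mathcal B=\mathrm{MOSS}$ and $\theta=1$;*

*(ii) $O\big(\sqrt T+\sum_{i:\Delta_i>0}\log T/\Delta_i\big)$, for $\mathcal B=\mathrm{UCB}$ and $\theta=1$;*

*(iii) $O\big(\sqrt{T/\log T}+\sum_{i:\Delta_i>0}\log T/\Delta_i\big)$ under (A4), for $\mathcal B=\mathrm{UCB}$ and $\theta=\frac12\sqrt{\log T}$.*

A base algorithm with both classical guarantees, such as that of Lattimore (2015), gives the worst-case and gap-dependent bounds simultaneously.

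### 5.3 Lower Bounds

Call an instance *non-degenerate* if it has a unique best arm $i^*$ and
$$\beta=u^*(\mu^*)-u(1,\mu^*)>0,\qquad\eta=u^*(\mu^*)-\max_{i\ne i^*}u^*(\mu_i)>0.$$
These are the gaps with which Kleine Buening et al. (2023) rule out incentive-unaware algorithms.

**Theorem 5.4.** *Fix a non-degenerate instance and $T\ge3$ with $T/\log T\ge16L^2/\beta^2$. Every mechanism $M$, even one designed for this instance, has*
$$R_T^-(M)\ge\frac{\beta\eta}{4L}\sqrt{\frac T{\log T}}.$$

*Proof sketch.* To stop the best arm from raising its click-rate, the fraction $x$ of rounds denied to it must have derivative $\Omega(1)$ in that click-rate. With $T$ observations, this derivative is of order at most $x\sqrt{T\log(1/x)}$. ∎

Together with Corollary 5.3(iii), this determines the rate for smooth utilities. **On every fixed non-degenerate instance, the optimal weak, strong and robust regrets are all $\Theta(\sqrt{T/\log T})$.**

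The other two rates in Corollary 5.3 are optimal for robust regret.

**Theorem 5.5.** *Let $M$ be any mechanism.*

*(i) For $u(s,\mu)=\mu-(1-s)^2$, which satisfies (A1)–(A4), and $T\ge K$, some instance has $R_T^{\rm rob}(M)\ge\sqrt{KT}/64$.*

*(ii) For $u(s,\mu)=\mu-|s-g(\mu)|$ with $g(\mu)=\frac12+|\mu-\frac12|$, which satisfies (A1)–(A3), some instance whose best arm leads by at least $3/8$ has $R_T^{\rm rob}(M)\ge\sqrt T/128$.*

Kleine Buening et al. (2023) state an $\Omega(\sqrt{KT})$ bound for weak regret. Its proof is written for mechanisms that treat the arms symmetrically, and we do not rely on it.

## 6 Discussion

Incentives add a cost that need not grow with the number of arms, and rarely displayed arms can be kept as honest as the best one. This cost cannot be logarithmic in $T$, even when the rewards are known.

Some questions remain. Without (A4), we place the optimal *strong* regret on a fixed non-degenerate instance only between $\sqrt{T/\log T}$ and $\sqrt T$. Theorem 5.5 does not exclude mechanisms that exploit what the arms know about each other in equilibrium. Our constants and $T_0$ are large, and we have not optimized the dependence on $a$.

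Finally, it matters that click-rates are chosen once. If an arm could privately reset its click-rate in every round, it could draw it from $\{0,1\}$ with the same conditional mean, without changing what anyone else observes. A guarantee for all equilibria of such a model would need some restriction on these changes.

# Appendix

Appendices A and B prove the propositions of Section 4. Appendix C characterizes the arms' strategies, and Appendix D bounds the regret. Appendices E and F prove the lower bounds.

## A Proof of Proposition 4.1

Choose $c$ with $\max_is^*(\mu_i)<c<1/K$, and let $d=c-\max_is^*(\mu_i)$. Suppose all click-rates are at least $c$. By Hoeffding's inequality and a union bound, all confidence intervals contain the true values with probability at least $1-4KT^{-3}$.

Let $n_0=\lceil C\log T\rceil$, with $C$ large in terms of $c,d,H$. On this event, an arm displayed $n_0$ times has at least $cn_0/2$ clicks. Its click-rate interval lies above $c-d/2$, and the image of its reward interval lies below $c-d/2$. So all arms are eliminated by round $Kn_0$. For large $T$, an arm playing $1$ therefore earns at least $(1-o(1))T/K>cT$.

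Take an equilibrium of the game restricted to $[c,1]^K$. Each arm earns more than $cT$ in it, while a click-rate below $c$ earns less than $cT$. It is thus an equilibrium of the full game. Its regret per round is at least $\min_i\min_{s\ge c}\big(u^*(\mu^*)-u(s,\mu_i)\big)>0$. ∎

## B Proof of Proposition 4.2

(i) Suppose every arm $i$ has such a click-rate $z_i<1$. Then $\partial_iv_i(z_i,s_{-i})=0$ for all $s_{-i}$. For $z_i>0$ this is the first-order condition, and for $z_i=0$ optimality forces $v_i\equiv0$. Since $\sum_iN_i=T$, we have the polynomial identity
$$\sum_iv_i(\mathbf s)\prod_{j\ne i}s_j=T\prod_js_j.$$
Apply $\partial_1\cdots\partial_K$ at $\mathbf z$. The $\partial_i$-derivative of the $i$-th summand vanishes on the whole hyperplane $s_i=z_i$, so its derivatives in the other variables vanish there too. We obtain $0=T$, a contradiction.

(ii) Apply (i) to $(\nu^+,\dots,\nu^+)$. Some arm $i$ must play $1$ when its distribution is $\nu^+$. Now give all other arms the distribution $\nu^-$. Each display of $i$ costs $\beta$, and each other display costs at least $\eta$.

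(iii) On $(\nu^+,\dots,\nu^+)$, some arm $i$ earns at least $T/K$ at the profile $(1,\dots,1)$. Its best response to the others playing $1$ is therefore at least $1/K$, and it lies in $S_i^1(\nu^+)$. Give all other arms the distribution $\nu^-$ and any surviving click-rates, which exist by Lemma 3.1. Each round then costs at least $\min\{\eta,\,u^*(\mu^+)-\max_{s\ge1/K}u(s,\mu^+)\}>0$. ∎

## C Proof of Theorem 5.1

### C.1 The Learning Stage

Let $p_j(\mathbf s)$ be the expected fraction of the rounds of Step 1 in which arm $j$ is displayed. Then $\sum_jp_j=1$.

**Lemma C.1.** *For fixed $s_{-i}$, the functions $s_ip_i$ and $p_j$, for $j\ne i$, are nondecreasing in $s_i$. Moreover, $n\sum_js_jp_j\Delta_j\le\mathrm{Reg}_n(\mathcal B)$.*

*Proof.* Draw each arm's reward sequence and the randomness of $\mathcal B$ in advance. These determine the requests $J_1,\dots,J_n$ that $\mathcal B$ would make in the classical bandit, independently of $\mathbf s$.

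Take independent uniform variables $U_{k,l}$ on $[0,1]$. Give request $k$ a block of $\min\{l\ge1:U_{k,l}<s_{J_k}\}$ rounds, possibly infinitely many. Step 1 consists of the first $n$ rounds of the concatenated blocks, and each completed block is one click.

Raising $s_i$ weakly shortens the blocks of arm $i$ and leaves the other lengths unchanged. Every block thus starts and ends no later than before. So neither the displays of an arm $j\ne i$ nor the clicks of arm $i$ decrease. Their expectations are $np_j$ and $ns_ip_i$.

Finally, arm $j$ has at most $\#\{k\le n:J_k=j\}$ clicks. Multiply by $\Delta_j$, sum over $j$ and take expectations. ∎

### C.2 Stable Click-Rates

Fix a reward distribution with mean $\mu$, and let $g=s^*(\mu)$. Let $f(s)$ be the probability of failing an audit at click-rate $s$. Put $\kappa=1-a/2\ge1/2$ and $\rho(s,s')=s'/\max\{s,s'\}$. Call $s$ *stable* if
$$\kappa f(s)\le f(s')+1-\rho(s,s')\qquad\text{for all }s'\in(0,1].\tag{3}$$
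Stability depends only on the arm's own distribution.

**Lemma C.2.** *If $s$ is stable, then $|s-g|\le9\theta^2/(b\sqrt a)$ and $f(s)\le32/(ab)$.*

*Proof.* Draw the $m$ audit rewards in advance, so that $\hat\mu$ is always defined and is independent of $\hat s$. Write $\delta=s-g$ and $\xi=(\hat s-s)-(s^*(\hat\mu)-g)$. Then
$$Y=Y^++Y^-,\qquad Y^\pm=\frac1{2b}e^{-\theta^2/8\pm b(\delta+\xi)}.$$
We have $|s^*(\hat\mu)-g|\le H|\hat\mu-\mu|$ and $\mathbb E\hat s=s$. Independence and Hoeffding's lemma give, for all $s$ and all $t\ge0$,
$$\mathbb E\xi^2\le\tau^2/4,\qquad\mathbb Ee^{t|\xi|}\le4e^{t^2\tau^2/8}.\tag{4}$$
For $s\ge a$, the Chernoff bound and (2) show that fewer than $m$ clicks occur with probability at most $e^{-an/8}\le1/b$. Hence
$$f(s)\ge\mathbb E\min\{1,Y\}\ \text{ for all }s,\qquad f(s)\le\mathbb EY+1/b\ \text{ for }s\ge a.\tag{5}$$
Let $x=b|\delta|$ and $y=\frac1{2b}e^{x-\theta^2/8}$, so that $Y\ge ye^{-b|\xi|}$. By (4), $|\xi|\le t\tau$ with probability at least $1-1/(4t^2)$. Since $b\tau=\theta$,
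$$f(s)\ge\Big(1-\frac1{4t^2}\Big)\min\{1,ye^{-t\theta}\}\qquad(t\ge1).\tag{6}$$

**Step 1: the deviation.** At click-rate $g$, (4) and (5) give $f(g)\le5/b$. Since $g\ge a$, taking $s'=g$ in (3) yields
$$\kappa f(s)\le5/b+\min\{1-a,\ |\delta|/a\}.\tag{7}$$
Apply (6) with $t=a^{-1/2}$. If the minimum there were $1$, then $\kappa f(s)\ge(1-a/2)(1-a/4)\ge1-3a/4$. This contradicts (7), because $b>20/a$ by (2). Therefore
$$\frac38\cdot\frac1{2b}e^{x-\theta^2/8-\theta/\sqrt a}\le\kappa f(s)\le\frac{5+x}{ab}\le\frac{5e^{x/2}}{ab}.$$
Taking logarithms, and using $2\log(27/a)\le6.6/\sqrt a$ and $\theta\ge1$,
$$x\le\frac{\theta^2}4+\frac{2\theta}{\sqrt a}+2\log\frac{27}a\le\frac{9\theta^2}{\sqrt a}.$$
This is the first claim.

If $s\le g$, then (3) with $s'=g$ gives $f(s)\le10/b$. If $0<\delta\le5/b$, then (7) gives $f(s)\le20/(ab)$. It remains to bound $f(s)$ when $\delta>5/b$.

**Step 2: the truncation at 1 is harmless.** By (7), Step 1 and (2),
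$$f(s)\le\frac{28\theta^2}{a^2b}\le\frac18e^{-2\theta-\theta^2/2}.$$
In particular $f(s)<3/4$, so (6) with $t=1$ gives $y\le\frac43e^\theta f(s)$. Since $Y^+=ye^{b\xi}$, (4) gives
$$\mathbb E(Y^+)^2\le4y^2e^{\theta^2/2}\le\frac{64}9e^{2\theta+\theta^2/2}f(s)^2\le f(s).$$
Every $z\ge0$ satisfies $z\le\min\{1,z\}+z^2$. Together with (5), this shows $\mathbb E_sY^+\le2f(s)$, where the subscript records the click-rate.

**Step 3: a small downward deviation.** By independence, $\mathbb E_sY^+$ is a positive constant times $\big(1+s(e^{b/n}-1)\big)^n$. As $b\le n$,
$$\frac d{ds}\log\mathbb E_sY^+\ge n(1-e^{-b/n})\ge\frac b2\qquad\text{on }[0,1].$$
Let $s'=s-5/b>g$. Then $\mathbb E_{s'}Y^+\le2e^{-5/2}f(s)\le f(s)/4$. Since $s'>g$, (4) gives $\mathbb E_{s'}Y^-\le2/b$. So $f(s')\le f(s)/4+3/b$ by (5). Now (3) yields
$$\frac{f(s)}2\le\frac{f(s)}4+\frac3b+\frac5{ab},$$
and hence $f(s)\le32/(ab)$. ∎

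### C.3 Two Rounds of Deletion

Write $f_j$ for the failure probability of arm $j$.

**Lemma C.3.** *Suppose $s$ and $s'$ violate (3) for arm $i$. Fix $\nu_{-i}$ and $s_{-i}$. If $i=1$, assume also that $f_2\le32/(ab)$. Then $v_i(s',s_{-i})>v_i(s,s_{-i})$.*

*Proof.* Each arm is audited at most once, on fresh data. We may therefore draw all verdicts in advance, independently of each other, of Step 1 and of $W$. The displays after Step 1 are determined by $W$ and the verdicts.

Let $P(s)$ and $F(s)$ be the expected total displays of arm $i$ at click-rate $s$ when its verdict is set to "pass" and to "fail", respectively. Then
$$v_i(s,s_{-i})=s\big[(1-f_i(s))P(s)+f_i(s)F(s)\big].\tag{8}$$

*Dependence of $P$ on $s$.* Let $d_w$ be the expected displays of $i$ after Step 1, given $W=w$ and a passing verdict for $i$. These numbers do not depend on $s$, and $0\le d_w\le d_i=T-n$. Thus
$$P=np_i+\sum_w\mathbb P(W=w)\,d_w=c_0+\sum_wc_wp_w,$$
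for constants $c_0\ge\varepsilon d_i/K>0$ and $0\le c_w\le c_i$. By Lemma C.1, $sP(s)$ is nondecreasing. Also $P=c_0+c_i-\sum_{w\ne i}(c_i-c_w)p_w$ is nonincreasing. Using the first fact if $s\le s'$ and the second if $s>s'$, we get
$$\rho(s,s')\,sP(s)\le s'P(s').\tag{9}$$

*The cost of failing.* Let $\alpha$ be the probability that arm $i$ is audited. This event does not depend on its own verdict. An audited arm that passes is displayed at least $T-2n$ times, so $P\ge\frac78\alpha T$. Moreover, $\alpha\ge(1-2\varepsilon)p_i\ge p_i/2$.

An arm $i\ne1$ is never displayed after failing. Hence $F=np_i+n\alpha\le3n\alpha\le\frac3{16}a\alpha T$.

Arm 1 can also be displayed in Step 5, but only if arm 2 fails. For arm 1 we have $\alpha\ge\varepsilon$, so this adds at most $f_2T\le a\varepsilon T/4\le a\alpha T/4$.

In both cases $F\le\frac7{16}a\alpha T\le\frac a2P$.

*Conclusion.* Write $\rho=\rho(s,s')$. Since (3) is violated,
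$$1-\kappa f_i(s)<\rho-f_i(s')\le\rho\,(1-f_i(s')).$$
By (8), (9) and $s'P(s')>0$,
$$v_i(s,s_{-i})\le(1-\kappa f_i(s))\,sP(s)\le\frac{1-\kappa f_i(s)}\rho\,s'P(s')<(1-f_i(s'))\,s'P(s')\le v_i(s',s_{-i}).\qquad∎$$

*Proof of Theorem 5.1.* By Lemma C.3, the first round deletes all unstable click-rates of the arms $i\ne1$, and they remain deleted in the second. By Lemma C.2, we then have $f_2\le32/(ab)$ for every $\nu_2$ and every $s_2\in S_2^1(\nu_2)$. So the second round deletes all unstable click-rates of arm 1.

Lemma C.2 now applies to every arm. Finally, $9\theta^2/(b\sqrt a)=9\theta\tau/\sqrt a\le\delta_T$ by (1). ∎

## D Proofs of Theorem 5.2 and Corollary 5.3

Let $\mathbf s$ survive two rounds. By (A1), $u^*$ is $L$-Lipschitz, so
$$R_T(\mathrm{LAC},\mathbf s)\le L\sum_iN_i\Delta_i+T\max_i\big(u^*(\mu_i)-u(s_i,\mu_i)\big).$$
By Theorem 5.1, the last term is at most $LT\delta_T$. Under (A4) it is at most $GT\delta_T^2$.

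Let $\bar\Delta=\sum_ip_i\Delta_i$, so that $\mathbb E\Delta_W\le\bar\Delta+2\varepsilon$. After Step 1 only $W$ is displayed, unless it fails. Hence
$$\sum_iN_i\Delta_i\le n\bar\Delta+(T-n)\Big(\bar\Delta+2\varepsilon+\frac{32}{ab}\Big)\le T\bar\Delta+\frac{288\,T}{a^2b}.$$
Lemma C.2 and (2) give $s_i\ge a/2$ for all $i$. By Lemma C.1 and $n\ge aT/32$,
$$T\bar\Delta\le\frac{2T}{an}\mathrm{Reg}_n(\mathcal B)\le\frac{64}{a^2}\mathrm{Reg}_n(\mathcal B).$$
By (1), $T/b\le8(1+H)\sqrt T/(a\theta)$. This proves Theorem 5.2.

For the corollary we use Theorems 9.1 and 7.1 of Lattimore and Szepesvári (2020). For 1-subgaussian rewards they state
$$\mathrm{Reg}_n(\mathrm{MOSS})\le39\sqrt{Kn}+\sum_i\Delta_i,\qquad\mathrm{Reg}_n(\mathrm{UCB})\le3\sum_i\Delta_i+\sum_{i:\Delta_i>0}\frac{16\log n}{\Delta_i}.$$
Since also $\mathrm{Reg}_n\le n$, the first gives $\mathrm{Reg}_n(\mathrm{MOSS})\le40\sqrt{Kn}$ for every $K$. Substitute these bounds into Theorem 5.2. For $\theta=1$, the remaining terms are $O(\sqrt T)$. For $\theta=\frac12\sqrt{\log T}$ under (A4), they are $O(\sqrt{T/\log T})$ and $O(\log T)$. ∎

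## E Proof of Theorem 5.4

Let $\sigma$ be an equilibrium, and let $s\in\operatorname{supp}\sigma_{i^*}$. It suffices to bound the regret of $(s,\sigma_{-i^*})$. Each display of another arm costs at least $\eta$. Note that $\beta,\eta\le L$.

If $1-s\le\beta/(2L)$, each display of $i^*$ costs at least $\beta/2$. The regret is then at least $T\min\{\beta/2,\eta\}\ge T\beta\eta/(2L)$, which suffices.

Now let $1-s>\beta/(2L)$. Let $x=x(s)$ be the expected fraction of rounds not given to $i^*$, and set
$$x_0=\frac{\beta}{4L\sqrt{T\log T}}\in\Big[\frac1T,\frac14\Big].$$
The regret is at least $\eta Tx$, so it suffices to show $x\ge x_0$. Suppose $x<x_0$.

Draw the click outcomes $C_1,\dots,C_T$ of $i^*$ in advance, and average over all other randomness. Then $x(s)=\mathbb E_s\phi(C)$ for a function $\phi:\{0,1\}^T\to[0,1]$ that does not depend on $s$.

Since $s<1$ maximizes $s(1-x(s))$, we have $1-x\le s\,x'(s)$. In particular $s>0$. With $D=\sum_k(C_k-s)$, differentiation gives $x'(s)=\mathbb E[\phi D]/(s(1-s))$. Thus
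$$\mathbb E[\phi D]\ge(1-x)(1-s)\ge\frac{3\beta}{8L},\tag{10}$$
which also shows $x>0$.

Apply Jensen's inequality under the probability density $\phi/x$, followed by Hoeffding's lemma. For all $t>0$,
$$\exp\big(t\,\mathbb E[\phi D]/x\big)\le\mathbb E[\phi e^{tD}]/x\le e^{t^2T/8}/x.$$
Optimizing over $t$ gives $\mathbb E[\phi D]\le x\sqrt{T\log(1/x)/2}$. The right side is increasing in $x$ on $(0,1/4]$. It is therefore at most $x_0\sqrt{T\log(T)/2}<\beta/(4L)$, which contradicts (10). ∎

## F Proof of Theorem 5.5

In both parts we start from an equilibrium, change one arm's distribution, and let that arm best respond. By Lemma 3.1, the resulting regret is at most the robust regret on the new instance.

**(i)** Let all rewards be $\mathrm{Bern}(1/2)$, and let $\sigma$ be an equilibrium. Some arm $i$ earns at most $T/K$, so every click-rate earns it at most $T/K$ against $\sigma_{-i}$.

Change its rewards to $\mathrm{Bern}(1/2+\Delta)$, where $\Delta=\frac18\sqrt{K/T}$, and let $s$ be a best response in the new instance. Compare the laws of the history under $(s,\sigma_{-i})$ in the two instances. Only the rewards that follow clicks on $i$ differ. By the chain rule,
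$$\mathrm{KL}(\mathbb P_{\rm old}\,\|\,\mathbb P_{\rm new})\le\frac TK\cdot\frac12\log\frac1{1-4\Delta^2}\le\frac{4T\Delta^2}K=\frac1{16}.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. So in the new instance $sN_i\le T/K+T/4\le3T/4$.

If $N_i\le7T/8$, the regret is at least $\Delta T/8=\sqrt{KT}/64$. Otherwise $s\le6/7$, and the regret is at least $(1-s)^2N_i\ge T/56\ge\sqrt{KT}/64$.

**(ii)** Let $h=1/(8\sqrt T)$ and $r=h/16$. Arm 1 has $\mathrm{Bern}(\mu)$ rewards with $\mu\in\{\frac12,\frac12+h,\frac12-h\}$, and all other arms have reward $0$. Fix an equilibrium $\sigma$ for $\mu=\frac12$. Let $s_0,s_+,s_-$ be best responses to $\sigma_{-1}$ in the three instances. Let $x(s,\mu)$ be the expected fraction of rounds not given to arm 1.

Suppose all three regrets are at most $rT=\sqrt T/128$. The regret is at least $T\big[x/4+(1-x)|s-g(\mu)|\big]$. So in each instance $x\le4r$ and $|s-g(\mu)|\le2r$. In particular,
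$$s_0\le\tfrac12+2r,\qquad s_\pm\in\big[\tfrac12+h-2r,\ \tfrac12+h+2r\big].$$

Draw $T$ click outcomes and $T$ rewards of arm 1 in advance, with joint law $Q_{s,\mu}=\mathrm{Bern}(s)^{\otimes T}\otimes\mathrm{Bern}(\mu)^{\otimes T}$. Then $x(s,\mu)=\sum_\omega\phi(\omega)Q_{s,\mu}(\omega)$ for a fixed function $\phi\ge0$.

For $p,q\in[\frac14,\frac34]$, the geometric mean of the mass functions of $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$ is a multiple of a Bernoulli mass function. Its parameter lies between $p$ and $q$, and equals $\frac12$ if $p+q=1$. The multiplier is
$$1-\tfrac12(\sqrt p-\sqrt q)^2-\tfrac12\big(\sqrt{1-p}-\sqrt{1-q}\big)^2\ge1-(p-q)^2.$$
Hence, for some $\bar s$ between $s_+$ and $s_-$,
$$\sqrt{Q_{s_+,\frac12+h}\,Q_{s_-,\frac12-h}}=A\,Q_{\bar s,\frac12},\qquad A\ge1-T(4r)^2-T(2h)^2\ge\tfrac12.$$
By the Cauchy–Schwarz inequality,
$$A\,x(\bar s,\tfrac12)\le\sqrt{x(s_+,\tfrac12+h)\,x(s_-,\tfrac12-h)}\le4r,$$
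so $x(\bar s,\frac12)\le8r$. When $\mu=\frac12$, the click-rate $\bar s$ therefore earns at least
$$T(\bar s-8r)\ge T\big(\tfrac12+h-10r\big)=T\big(\tfrac12+6r\big)>Ts_0.$$
This contradicts $s_0$ being a best response. In all three instances, arm 1 leads by at least $\frac12-h\ge\frac38$. ∎
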